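# Bandit Learning for Concave Welfare with Catch-Up: The Regret Exponent Tends to 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

A divisible resource arrives one unit at a time and is given irrevocably to $K$ individuals. Welfare is an unknown concave function of the cumulative allocation, with marginal values in $[0,1]$. In each round, one sampled recipient reports a noisy marginal value. We study the welfare functions that allow *catch-up*, meaning that a greedy step never increases the shortfall from the optimum. We show that a simple exponential weights algorithm has regret $\widetilde O(KT^{2/3})$ after $T$ rounds on this entire class. For $K\ge5$, we show that every algorithm has expected regret $\Omega_K(T^{2/3-2/(K-1)})$ on some piecewise linear member of the class. The minimax regret exponent therefore tends to $2/3$ as $K$ grows. The $\sqrt T$ rate known for proportional fairness is already unattainable with fourteen individuals.

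## 1 Introduction

Many resources are handed out gradually and cannot be recalled, so their value has to be learned from the same units that form the final allocation. Wang and Rudin study this problem for the proportionally fair objective $\sum_i\mu_i\log x_i$ with unknown weights $\mu_i$. They propose a greedy rule and a catch-up rule. For rewards bounded away from zero, they show that the greedy rule comes within $\widetilde O(1/\sqrt T)$ of the optimum. When marginal values are scaled to order one, this is regret $\widetilde O(\sqrt T)$.

A planner often does not know the form of the welfare function, and the value of serving one individual may depend on what others have received. Examples include:

1) Health programs. Screening and treatment are complements, so funding one raises the marginal value of the other.

2) Regional budgets. Returns diminish within each community and within each region, and the relevant regions may be unknown.

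3) Server pools. Throughput is limited by whichever stage of a pipeline is currently the bottleneck.

A known welfare function can be optimized one unit at a time if greedy allocation never loses ground against the optimum. We call this property catch-up. It is shared by separable, supermodular and homogeneous concave functions and by their hierarchical combinations. We ask whether catch-up suffices for learning, and whether the rate is still $\sqrt T$.

For concave welfare with marginal values in $[0,1]$ and a divisible resource, we prove the following.

- **Catch-up suffices.** One algorithm has regret $\widetilde O(KT^{2/3})$ at all times up to $T$, with high probability (Theorem 1). It needs no smoothness, submodularity or parametric form.
- **The exponent $2/3$ cannot be lowered for all $K$.** If $m\ge1$ and $K\ge3m+2$, every algorithm has expected regret $\Omega_m(T^{2m/(3m+3)})$ on some piecewise linear function with catch-up (Theorem 2). At $K=14$ this exponent is $8/15$.

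The upper bound cannot be obtained by following the largest marginal value, which may change by a constant in every round. Instead, we consider the good allocations that remain reachable. Irrevocability makes these sets nested, and their Steiner points provide a slowly moving comparator.

For the lower bound, the difficulty is that a surplus given to an individual usually becomes harmless once that individual's optimal share grows. We construct a *ratchet* that preserves such errors. It makes a learner transfer its current shortfall into a surplus for another individual before the original error is forgiven. Each application adds three individuals and multiplies the regret by a large factor.

### Related Works

Proportional fairness is due to Kelly et al. (1998). For separable concave welfare, our problem is a divisible version of the rested rotting bandit (Heidari et al., 2016; Levine et al., 2017), where Seznec et al. (2019) obtain regret $\widetilde O(\sqrt{KT})$. Richer dependence on past pulls can force linear regret (Seznec et al., 2020; Genalti et al., 2026), and in those examples greedy allocation fails even with known rewards. On our hard instances it is exactly optimal.

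Oki and Sakaue (2024) prove that local errors of the greedy algorithm accumulate only additively for $M^\natural$-concave functions on the integer lattice. This is the closest earlier counterpart of catch-up, although their learner selects a fresh allocation in every round. Agrawal and Devanur (2014) and Berthet and Perchet (2017) optimize a fixed function of average outcomes or pull frequencies, so their optimal proportions do not change with the budget.

The exponent $2/3$ also arises for bandits with a variation budget (Besbes et al., 2014) or switching costs (Dekel et al., 2014). In those problems each round's loss is permanent. Here only the final allocation counts, and the marginal values need not have bounded variation.

Our algorithm is the Exp3-SIX rule of Neu (2015), which builds on Herbster and Warmuth (1998) and Auer et al. (2002). The use of Steiner points to follow nested convex sets comes from Bubeck et al. (2020). Our contributions are the welfare guarantee and the lower bound.

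## 2 Background and Setting

Write $|x|=\sum_ix_i$, $\|x\|$ for the $\ell_1$ norm, and $\Delta_K$ for the probability simplex. Inequalities between vectors are coordinatewise. For a concave Lipschitz function $f$ on $\mathbb R_+^K$, define
$$f^*(t)=\max\{f(x):x\ge0,\ |x|=t\},\qquad R(x)=f^*(|x|)-f(x).$$
We call $R(x)$ the *regret* of $x$. The function $f^*$ is concave, and $\lambda(t)$ denotes its right derivative.

**Definition 1.** *The function $f$ has catch-up if, for every $x\ge0$ and $t\ge|x|$, there is $y\ge x$ with $|y|=t$ and $R(y)\le R(x)$.*

Equivalently, adding any amount of resource in the best possible way never increases regret. In particular, greedy allocation from the origin has zero regret when $f$ is known.

**Proposition 1.** *Catch-up is equivalent to the following condition on directional derivatives:*
$$\sup_{v\in\Delta_K}f'(x;v)\ge\lambda(|x|)\qquad\text{for all }x\ge0.\tag{1}$$
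*It holds if $f$ is supermodular, and in particular if $f$ is separable. It also holds if $f$ is homogeneous of degree one. It is preserved by summing functions of disjoint groups of individuals, and by adding a concave Lipschitz function of $|x|$.*

*Proof.* Catch-up and concavity give $\sup_vf'(x;v)\ge(f^*(|x|+h)-f^*(|x|))/h$ for all $h>0$, which implies (1). Conversely, let $\phi(t)=\max\{f(y):y\ge x,\ |y|=t\}$. Applying (1) at a maximizer shows that the right derivative of the concave function $\phi$ is at least $\lambda$. Hence $f^*-\phi$ is nonincreasing.

Let $z$ be optimal for a budget $t>|x|$. If $f$ is supermodular and $h=|(z-x)_+|$, then
$$f(x\vee z)-f(x)\ge f(z)-f(x\wedge z)\ge f^*(t)-f^*(t-h)\ge h\lambda(t).$$
For a sum over groups, some group $k$ has $h=|z^k|-|x^k|>0$, and
$$h\lambda_k(|x^k|)\ge f_k^*(|z^k|)-f_k^*(|x^k|)\ge f^*(t)-f^*(t-h)\ge h\lambda(t).$$
In both cases (1) follows on letting $t\downarrow|x|$. For homogeneous $f$, the function $f^*$ is linear and $f(x+z)\ge f(x)+f(z)$, which gives catch-up directly. Adding a function of $|x|$ does not change $R$. □

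For example, $\sum_i\mu_ib\log(1+x_i/b)$ has catch-up. This is proportional fairness with a base endowment $b>0$.

Catch-up is also necessary in the following sense, when arbitrary individual utilities may be added to a welfare function.

**Proposition 2.** *Let $W$ be differentiable, strictly concave and Lipschitz, and let $W_b(x)=W(x)+\langle b,x\rangle$ for $b\in\mathbb R^K$. Either every $W_b$ has catch-up, or there are $b$, $s<t$ and $\epsilon>0$ such that the regret for $W_b$ satisfies $\max\{R(x),R(y)\}\ge\epsilon$ whenever $0\le x\le y$, $|x|=s$ and $|y|=t$.*

*Proof.* Let $z_t(b)$ be the unique optimum for budget $t$. If $z_s(b)\not\le z_t(b)$ for some $b$ and $s<t$, compactness gives the second alternative.

Otherwise, fix $s<t$. The gradient of $D(b)=W_b^*(t)-W_b^*(s)$ is $z_t(b)-z_s(b)\in(t-s)\Delta_K$. Take $|x|=s$ and $g=\nabla W_b(x)$. Since $x$ maximizes $W_{b-g}$ globally, $D(b-g)\le0$. Thus $D(b)\le(t-s)\max_ig_i$, and letting $t\downarrow s$ gives (1). □

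In the second alternative, the rescaled function $TW_b(x/T)$ forces linear regret at one of two budgets, even if it is known.

### Bandit Learning Problem Setting

An instance consists of a concave function $f$ with catch-up and a choice of supergradient $\mu(x)\in[0,1]^K$ at each $x$. The learner knows only $K,T\ge2$ and starts from $x_0=0$. In round $t$:

1. The learner splits one unit as $p_t\in\Delta_K$, so that $x_t=x_{t-1}+p_t$.
2. One recipient $j_t\sim p_t$ is drawn.
3. The learner observes $j_t$ and a response $Y_t\in[0,1]$ with conditional mean $\mu_{j_t}(x_t)$.

Choosing a vertex of $\Delta_K$ is an ordinary arm pull. The goal is to make $R(x_T)$ small. We abbreviate $\mu_t=\mu(x_t)$ and $R_t=R(x_t)$.

## 3 Algorithm

The algorithm splits each unit in proportion to exponential weights. It keeps no model of $f$.

**Algorithm 1** Allocation by Exp3-SIX

1. **Input:** horizon $T$, integer window $1\le h\le T$, and $\delta\in(0,1)$.
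2. **Initialization:** set $\Gamma=\log(2KT^2/\delta)$ and $\eta=\sqrt{\Gamma/(Kh)}$, and let $p_1$ be uniform.
3. For $t=1,\dots,T$, allocate $p_t$, observe $(j_t,Y_t)$, and set
$$\widehat c_{t,j}=\frac{(1-Y_t)\,\mathbb I_{[j_t=j]}}{p_{t,j}+\eta},\qquad p_{t+1,j}=\Big(1-\frac1T\Big)\frac{p_{t,j}e^{-\eta\widehat c_{t,j}}}{\sum_kp_{t,k}e^{-\eta\widehat c_{t,k}}}+\frac1{KT}.$$

## 4 Analysis

Section 4.1 proves the upper bound and Section 4.2 proves the lower bound.

### 4.1 Analysis for Algorithm 1

We begin with a standard guarantee on intervals, following Neu (2015).

**Proposition 3.** *With probability at least $1-\delta$, for every $j$ and every interval $I\subseteq[T]$ of length at most $h$,*
$$\sum_{t\in I}\big(\mu_{t,j}-\langle p_t,\mu_t\rangle\big)\le A:=7\sqrt{Kh\Gamma}.\tag{2}$$

*Proof.* The claim is trivial if $K\Gamma>h$, so assume $K\Gamma\le h$. Put $c_{t,j}=1-\mu_{t,j}$, which is determined before $j_t$ is drawn. For $u\in[0,1]$ we have $\eta u/(p+\eta)\le\log(1+\eta u/p)$. Hence the conditional mean of $e^{\eta\widehat c_{t,j}}$ is at most $e^{\eta c_{t,j}}$. By Markov's inequality, Azuma–Hoeffding and a union bound, with probability at least $1-\delta$, for all $I$ and $j$,
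$$\sum_I(\widehat c_{t,j}-c_{t,j})\le\frac\Gamma\eta,\qquad\sum_I\big(\langle p_t,c_t\rangle-(1-Y_t)\big)\le\sqrt{h\Gamma/2}.$$
Using $e^{-u}\le1-u+u^2/2$ and $p_{t,k}\widehat c_{t,k}\le1$, the update satisfies
$$\log\frac{p_{t+1,j}}{p_{t,j}}\ge\log\Big(1-\frac1T\Big)+\eta\big(\langle p_t,\widehat c_t\rangle-\widehat c_{t,j}\big)-\frac{\eta^2}2|\widehat c_t|.$$
Since $p_{t,j}\ge1/(KT)$, summation gives $\sum_I(\langle p_t,\widehat c_t\rangle-\widehat c_{t,j})\le2\Gamma/\eta+\frac\eta2\sum_I|\widehat c_t|$. Also $1-Y_t=\langle p_t,\widehat c_t\rangle+\eta|\widehat c_t|$ and $\sum_I|\widehat c_t|\le K(h+\Gamma/\eta)$. The left side of (2) is therefore at most
$$\sqrt{h\Gamma/2}+3\Gamma/\eta+\tfrac32K(\eta h+\Gamma)\le A.\qquad\square$$

The next proposition is an $\ell_1$ version of the Steiner point argument of Bubeck et al. (2020).

**Proposition 4.** *If $C_1\supseteq\dots\supseteq C_n$ are nonempty compact convex subsets of $\Delta_K$, there are points $y_k\in C_k$ with $\sum_k\|y_{k+1}-y_k\|\le K\log(eK)$.*

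*Proof.* Let $g$ have independent coordinates with density $e^{-|u|}/2$, and let $\psi_k(g)=\max_{y\in C_k}\langle g,y\rangle$. Set $y_k=\mathbb E\nabla\psi_k(g)\in C_k$. Integration by parts gives $y_{k,i}=\mathbb E[\operatorname{sign}(g_i)\psi_k(g)]$. As $\psi_k\ge\psi_{k+1}$, we obtain $\|y_{k+1}-y_k\|\le K\,\mathbb E[\psi_k-\psi_{k+1}]$. The sum telescopes. Finally, $\mathbb E\psi_n\ge0$ and $\mathbb E\psi_1\le\mathbb E\max_i|g_i|\le\log(eK)$. □

We now bound the growth of regret within one window.

**Lemma 1.** *Suppose that (2) holds for all $j$ and $I$. Then for $0\le s\le t\le\min(s+h,T)$,*
$$R_t-R_s\le2h\big(\lambda(s)-\lambda(s+3h)\big)+4AK\log(eK).$$

*Proof.* Let $v$ maximize $R_t$ over the window, and put $D=R_v-R_s$. We may assume $D>0$. Let $u$ be the last time in $[s,v)$ with $R_u\le R_s$, and let $I=(u,v]$. Put $M=s+3h$, so that $M-t\ge2h$ on $I$. For $t\in I$, define
$$C_t=\{y\ge x_t:\ |y|=M,\ R(y)\le R_v\}.$$
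These sets are compact and convex. They are nonempty by catch-up and nested by irrevocability. They lie in $x_s+3h\Delta_K$, so Proposition 4 gives points $y_t\in C_t$ with total movement at most $3hK\log(eK)$.

Let $q_t=(y_t-x_t)/(M-t)\in\Delta_K$. From
$$(M-t-1)(q_{t+1}-q_t)=y_{t+1}-y_t-p_{t+1}+q_t$$
we get $\sum\|q_{t+1}-q_t\|\le1+\frac32K\log(eK)$.

For each $j$ and $a\in(0,1)$, apply (2) to each maximal interval of $\{t\in I:q_{t,j}>a\}$. Integrating over $a$ and summing over $j$ gives
$$\sum_I\langle q_t-p_t,\mu_t\rangle\le A\Big(1+\tfrac12\sum\|q_{t+1}-q_t\|\Big)\le2AK\log(eK).\tag{3}$$
On $I$ we have $R_v-R_t\le D$. Concavity then gives
$$\langle q_t,\mu_t\rangle\ge\frac{f(y_t)-f(x_t)}{M-t}\ge\frac{f^*(M)-f^*(t)-D}{M-t}\ge\lambda(M)-\frac D{2h}.\tag{4}$$
Concavity also gives $f(x_t)-f(x_{t-1})\ge\langle p_t,\mu_t\rangle$. By (3) and (4),
$$D\le R_v-R_u\le\sum_I\big(\lambda(s)-\langle p_t,\mu_t\rangle\big)\le h\big(\lambda(s)-\lambda(M)\big)+\frac D2+2AK\log(eK).$$
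Rearranging proves the lemma. □

**Theorem 1.** *Let $f$ be concave with catch-up and marginal values in $[0,1]$, and let $V=\lambda(0)-\lambda(\infty)\le1$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\max_{t\le T}R(x_t)\le6Vh+56K^{3/2}\log(eK)\,T\sqrt{\Gamma/h}.$$
*With $h=\min\{T,\lceil KT^{2/3}\rceil\}$, the regret is $O\big(K\log K\cdot T^{2/3}\sqrt{\log(KT/\delta)}\big)$.*

*Proof.* Sum Lemma 1 over the at most $2T/h$ windows starting at $0,h,2h,\dots$. The differences $\lambda(s)-\lambda(s+3h)$ sum to at most $3V$. For the last claim, use $R_t\le T$ when $KT^{2/3}>T$. □

### 4.2 Analysis of the Lower Bound

The construction is recursive, and it is convenient to describe it through costs. Below, $t$ is the total amount allocated, and $x$ lists the amounts of $d$ distinguished individuals. The remainder goes to individuals that are not displayed.

**Definition 2.** *A $(d,L)$-landscape is a convex, piecewise linear function $F:\mathbb R\times\mathbb R^d\to\mathbb R$ that is $L$-Lipschitz in $\ell_1$ and has the following properties.*

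- *The minimum $G(t)=\min_xF(t,x)$ is attained, and $R=F-G$ satisfies $R(0,0)=0$.*
- *For all $t\le t'$ and $x$, there is $x'\ge x$ with $|x'-x|\le t'-t$ and $R(t',x')\le R(t,x)$.*

*A random landscape must be deterministic on $\{t\le0\}$.*

The function $G$ is convex and $L$-Lipschitz. We again call the second property catch-up.

For a continuous piecewise linear function $\psi$, write
$$\partial\psi(X)=\lim_{\epsilon\downarrow0}\mathbb E\nabla\psi(X+\epsilon Z),$$
where $Z$ is standard Gaussian. This is linear in $\psi$ and depends only on $\psi$ near $X$. It is a supergradient when $\psi$ is concave.

A landscape will be placed inside larger ones, where its clock can pause. We therefore prove hardness against a broader class of learners.

**Definition 3.** *An agent chooses the following, independently of $F$:*

- *a dimension $K\ge d$ and a position map $x(X)=(X_1,\dots,X_d)-b$ on $\mathbb R^K$;*
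- *a clock $t(X)=\min_k(\alpha_k+\sum_{i\in S_k}X_i)$, a finite minimum with every $S_k\supseteq[d]$;*
- *a vector field $w$ on $\mathbb R^K$ and a starting point with clock at most $0$.*

*In each round it moves from $X$ to $X+p$, with $p\in\Delta_K$. It then observes $i\sim p$ and a Bernoulli variable whose mean is $w_i-\partial_i[F(t(\cdot),x(\cdot))]$, evaluated at the new point and clipped to $[1/4,3/4]$. It halts after a bounded number of rounds.*

The agent's *trajectory* is the image of its polygonal path under $(t,x)$. After it halts, we continue the trajectory by increasing $t$ with $x$ fixed. The position $x[u]$ at clock value $u\ge0$ is then well defined, nondecreasing and 1-Lipschitz in $u$. By conditioning on its coins, we may treat an agent as deterministic.

Each move is chosen before the observation at its endpoint. Thus, if two cost functions agree near all points visited before some moment, their trajectories can be coupled to agree up to and including that moment. We use this fact repeatedly.

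Fix an integer $N\ge1$. The *score* at horizon $\ell$ is
$$S=\underline R+N^{-2}R(\ell,x[\ell]),\qquad\underline R=\inf_{x'\ge x[\ell]}R(\ell,x').$$
The term $\underline R$ is the regret that further allocation cannot repair.

**Definition 4.** *A random $(d,L)$-landscape is $(\ell,r,\kappa)$-hard, where $r>0$ and $0<\kappa\le1$, if $N^3r\le L\ell$ and every agent has $\mathbb E\min\{S,Nr\}\ge\kappa r$.*

The recursion starts from a two-point testing problem. This is the only place where noise is used.

**Proposition 5.** *For $0<\gamma\le1/10$, there is a random $(1,2\gamma)$-landscape that is $(N^3/\gamma^2,\,1/\gamma,\,1/400)$-hard.*

*Proof.* Let $\ell=N^3/\gamma^2$ and $r=1/\gamma$. Draw $\theta$ uniformly from $\{0,\ell\}$ and set
$$F_\theta(t,x)=-\gamma x+2\gamma(x-t\wedge\theta)_+.$$
Then $R(t,x)=\gamma|x-t\wedge\theta|$, and Definition 2 holds.

Put $k=1/(100\gamma^2)\ge1$ and $\psi(X)=\min\{x(X),t(X)\}$. On $\{x<\ell\}$ we have $F_0-F_\ell=2\gamma\psi_+$. The function $\psi$ is concave with partial derivatives in $[0,1]$.

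A round ending at $X$ with $\psi(X)<0$ carries no information. Any other round ending with $x(X)<k$ contributes relative entropy at most
$$\tfrac{16}3(2\gamma)^2\langle p,\partial\psi(X)\rangle\le22\gamma^2\big(\psi(X)-\psi(X-p)\big).$$
The observations made before $x$ reaches $k$ therefore have relative entropy at most $22\gamma^2(k+1)\le0.44$. They determine the event $\{x[\ell]\ge k\}$. By Pinsker's inequality, its probabilities under the two values of $\theta$ differ by at most $1/2$.

If $\theta=0$ and the event occurs, then $S\ge\gamma k=r/100$. If $\theta=\ell$ and it fails, then $S\ge\gamma\ell/(2N^2)\ge r/2$. One of these happens with probability at least $1/4$. □

**The ratchet.** Let a random $(d,L)$-landscape be $(\ell,r,\kappa)$-hard. Measure time and position in units of $\ell$, and cost in units of $L\ell$. The horizon and the Lipschitz constant are then $1$, and $N^3r\le1$.

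We join $N$ cycles. Cycle $n$ uses a copy $F_n=R_n+G_n$ of the landscape and a number $\theta=\theta_n$ uniform on $[5,6]$, all independent. It has local time $s$ and coordinates $z=(x,a,c)\in\mathbb R^{d+2}$. The coordinate $a$ stores the errors of earlier cycles, and $c$ will receive the updated total. Define
$$\Omega(\rho)=\{z:\ \max_i|x_i|\le\rho,\ |a-c|\le\rho,\ a\ge-\rho,\ c\ge-\rho\},$$
$$U=R_n(1,x)+a_+,\qquad e=c-U,\qquad s_0=4d+17,\qquad\rho_0=2s_0.$$
A cycle has five stages. Each specifies a domain, a function $H\ge0$ and a correction $g(s)$. The correction is zero unless stated.

1. **Open** ($0\le s\le1$). The domain is $\Omega(2s)$, and $H=R_n(0,x)+a_+$.

2. **Run** ($1\le s\le2$). The domain is $\Omega(2s)$, with $H=R_n(s-1,x)+a_+$ and $g=G_n(s-1)$.

3. **Copy** ($2\le s\le s_0$). The domain is $\Omega(2s)$. With $u=s-4d-11$, set
$$H=U+\operatorname{dist}\big(e,[u\wedge\theta,\ \theta]\big),\qquad g=(u-\theta)_+.$$

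4. **Fade** (duration $(2d+3)\rho_0+20$). The domain is $\Omega(\rho_0)$, and
$$H=\max\{U+|e-\theta|-(s-s_0),\ (c-\theta)_+\}.$$

5. **Close** (duration $2(d+3)\rho_0$). Here $H=(c-\theta)_+$. Starting from $\Omega(\rho_0)$, the lower bounds on each $x_i$ and on $a-c$ rise linearly to $\rho_0$. The lower bound on $c$ rises linearly to $\theta$.

The next cycle uses the coordinates
$$(x,a,c)_{\rm next}=(x-\rho_0\mathbf 1,\ c-\theta,\ a-\rho_0-\theta).\tag{5}$$
The two added individuals thus exchange roles. The first cycle starts at time $0$, and the last ends at a time $\widehat\ell$. Outside $[0,\widehat\ell]$, keep the domain and $H$ frozen.

Write $\Omega_t$ and $H_t$ for the domain and function at time $t$. Extend to all positions by
$$\widehat R(t,z)=\min_{z'\in\Omega_t}\{H_t(z')+2\|z-z'\|\}.\tag{6}$$
Since $H_t$ is nonnegative and 2-Lipschitz, $\widehat R=H_t$ on $\Omega_t$. Everywhere, $\widehat R\ge H_t$ and $\widehat R\ge2\operatorname{dist}(z,\Omega_t)$.

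**Proposition 6.** *There is a random landscape $\widehat F=\widehat R+\widehat G$ whose regret function is $\widehat R$. On each stage, $\widehat G'-g'$ is deterministic. In the original units, its Lipschitz constant is at most $\widehat L=C_dNL$, and $\widehat\ell=C_d'N\ell$, where $C_d,C_d'\ge1$ depend only on $d$.*

*Proof.* We check continuity, catch-up and convexity.

*Continuity.* Catch-up from the origin gives $R_n(1,x)\le1+\|x\|$. Hence $-4d-9\le e\le4$ on $\Omega(4)$, so Copy starts with $H=U$ on its domain. It ends with $u=6$ and
$$H=U+|e-\theta|=\max\{c-\theta,\ 2U-c+\theta\}\ge(c-\theta)_+.$$
On $\Omega(\rho_0)$ we have
$$U\le1+d\rho_0+(c-\theta)_++\rho_0+6,\qquad\theta-c\le\rho_0+6-(c-\theta)_+.$$
Thus $U+|e-\theta|$ exceeds $(c-\theta)_+$ by at most the duration of Fade, and Fade ends with $H=(c-\theta)_+$. In the coordinates (5), Close ends with domain $\Omega(0)$ and $H=a_+$, which is how Open starts. So $\widehat R$ agrees across all junctions.

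*Catch-up.* From any point of the domain, we can move upward at total speed at most one, stay in the domain, and not increase $H$:

- In Open and Fade, stay still.
- In Run, use catch-up for $F_n$.
- In Copy, raise $c$ at the speed of $u\wedge\theta$ whenever $e\le u\wedge\theta$.
- In Close, raise each $x_i$ as its bound requires. Raise $a$ and $c$ together as the bound on $c$ requires, and raise $a$ as the bound on $a-c$ requires.

In the first three stages the dom's boundaries recede faster than these moves. In Close every bound has speed at most $1/(d+3)$, and $c$ is never raised beyond $\theta$.

Moving $z$ by the same vector as a minimizer in (6) transfers catch-up to $\widehat R$. Since $\widehat R(0,0)=0$, its minimum is zero at every time.

*Convexity.* On each stage, $H+g$ is jointly convex and piecewise linear. For Copy this follows from
$$H+g=\max\{U+(u-\theta)_+,\ \ 2U-c+u,\ \ c-\theta+(u-\theta)_+\},\tag{7}$$
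and for the other stages it is immediate. The space-time domain of a stage is a polyhedron, so $\widehat R+g$ is also convex and piecewise linear on that stage.

The domains are defined by fixed linear forms with bounds moving at bounded speed. By the error bound of Hoffman (1952), they are Lipschitz in Hausdorff distance. Hence $\widehat R+g$ is $C$-Lipschitz in time, with $C$ depending only on $d$.

Shift the corrections $g$ by constants so that they join continuously, and extend them by constants outside $[0,\widehat\ell]$. Then add $2C(t-t_j)_+$ for each of the $5N+1$ junction times $t_j$. Call the result $\widehat G$. Along a line parametrized by time, the original slope can fall by at most $2C$ at a junction. Indeed, the function is convex on that time slice and $C$-Lipschitz in time. The added terms therefore make $\widehat F$ globally convex, with Lipschitz constant $O_d(N)$. □

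Call the start of Open, the end of Run and the end of Copy *checkpoints*. There are $3N$ of them. The next lemma shows that an agent either accumulates its errors or has much larger regret at a checkpoint.

**Lemma 2.** *For every agent facing $\widehat F$, with probability at least $\kappa/16$, at least one of the following holds:*

1. *$\widehat R(t,z[t])\ge\kappa N^2r/16$ at some checkpoint $t$;*
2. *$\widehat R(\widehat\ell,z[\widehat\ell])\ge\kappa Nr/8$.*

*Proof.* Work in normalized units, and put $B=\kappa N^2r/16\le1/16$. Call a cycle *well started* if $\widehat R<B$ at its start. By (6), the trajectory then starts within $1/32$ of $\Omega(0)$. It moves at speed at most one, so it lies in the interior of $\Omega(2s)$ for $1\le s\le s_0$.

*Errors made during Run.* Condition on the parameters of earlier cycles and on all observations made before the clock reaches the $n$th Run. These are independent of $(F_n,\theta_n)$, because $R_n(0,\cdot)$ is deterministic.

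Suppose the cycle is well started. Near each point visited with $1\le s<2$, the difference $\widehat F-F_n(s-1,x)$ is determined by the conditioning. Its derivative can be absorbed into the vector field $w$. Starting at its last round before Run, the agent is therefore an agent for $F_n$ in the sense of Definition 3.

Let $S_n$ be the resulting score and $\underline R_n$ its irreparable part. Put $Z_n=\min\{S_n,Nr\}$ for a well started cycle, and $Z_n=Nr$ otherwise. Each $Z_n$ lies in $[0,Nr]$ and has conditional mean at least $\kappa r$. Using $e^{-v}\le1-v/2$ on $[0,1]$,
$$\mathbb E\exp\Big(-\sum_nZ_n/(Nr)\Big)\le e^{-\kappa/2}.$$
By Markov's inequality,
$$\mathbb P\Big(\sum_nZ_n\ge\kappa Nr/4\Big)\ge1-e^{-\kappa/4}\ge\kappa/8.\tag{8}$$

*Transfer during Copy.* Say that Copy *succeeds* if the trajectory has $e\ge\theta$ at some moment of that stage. Where $e<\theta$, expression (7) equals $U+(u-e)_+$, which does not involve $\theta$.

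Couple the agent with a reference run that uses this last expression throughout Copy. Let $e^*$ be the largest value of $e$ during the reference run's Copy stage. It is independent of $\theta$.

In a well started cycle, the two runs agree until $e$ reaches $\theta$. If $\theta\le e^*$, Copy succeeds. If $\theta\ge e^*+B$, then $\widehat R\ge B$ at the end of Copy. The remaining event has probability at most $B$. Over all cycles, these exceptional events have probability at most $NB\le\kappa/16$.

*Accumulation.* With probability at least $\kappa/16$, the event in (8) holds and no exception occurs. Suppose also that the first alternative fails. Then every cycle is well started and every Copy succeeds. The checkpoint after Run gives $R_n(1,x)<B$ there, so $\underline R_n\ge Z_n-B/N^2$.

Let $a_n$ be the value of $a$ at the start of cycle $n$. Coordinates never decrease. At the moment Copy succeeds, we therefore have
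$$c-\theta\ge R_n(1,x)+a_+\ge\underline R_n+(a_n)_+.$$
By (5), $a_{n+1}\ge(a_n)_++\underline R_n$. At the final time,
$$\widehat R\ge a_{N+1}\ge\sum_nZ_n-B/N\ge\kappa Nr/8.\qquad\square$$

Regret at a checkpoint might still be repaired. The next lemma makes it permanent by stopping the ratchet at a hidden time.

**Lemma 3.** *Suppose a random $(d,L)$-landscape is $(\ell,r,\kappa)$-hard. Then there is a random $(d+3,5\widehat L)$-landscape that is $(\ell',Nr,\kappa^2/2304)$-hard for every $\ell'\ge2\widehat\ell$.*

*Proof.* Draw a time $\sigma$ independently of $\widehat F$. With probability $1/3$ each, it is a uniformly chosen checkpoint, the time $\widehat\ell$, or the time $2\widehat\ell$.

Add a coordinate $z_0$ and put $\tau=|z|+z_0$. Let $\widetilde F(t,z)=\widehat F(t,z)-2\widehat Lt$ and $\widetilde G(t)=\widehat G(t)-2\widehat Lt$. Define
$$F'(t,z,z_0)=\widetilde F(\tau\wedge t\wedge\sigma,\ z)+\widehat L\,(\tau-t\wedge\sigma)_+.$$
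This is convex, because $\widetilde F$ is convex and decreasing in its first argument. It is piecewise linear, $5\widehat L$-Lipschitz and deterministic for $t\le0$. With $v=t\wedge\sigma$, its regret function is
$$R'=\widehat R(\tau\wedge v,z)+\widetilde G(\tau\wedge v)-\widetilde G(v)+\widehat L(\tau-v)_+.\tag{9}$$
For catch-up, increase $\tau$ by the same amount as $v$, move $z$ by catch-up for $\widehat F$, and give the remainder to $z_0$. Convexity of $\widetilde G$ shows that (9) does not increase. So $F'$ is a landscape.

Given an agent, consider a reference run with $\sigma=\infty$. This is an agent for $\widehat F$ with clock $\tau\wedge t$, so Lemma 2 applies to it. For finite $\sigma$, the cost equals the reference cost on $\{\tau\wedge t<\sigma\}$. The two runs therefore agree until this clock reaches $\sigma$.

Condition on $\widehat F$ and the reference run, and suppose that the conclusion of Lemma 2 holds. Let $\tau^*$ be the reference value of $\tau$ when $t=\ell'$. Let $S'$ be the agent's score for $F'$.

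If $\tau^*<\widehat\ell$, take $\sigma=2\widehat\ell$. The slopes of $\widetilde G$ are at most $-\widehat L$, so (9) gives
$$S'\ge\widehat L\widehat\ell/N^2\ge L\ell\ge N^2r.$$

If $\tau^*\ge\widehat\ell$, the reference clock reaches every $\sigma\le\widehat\ell$ by time $\ell'$. Any position $(z',z_0')$ above the position at that moment has $\tau'-\sigma\ge\|z'-z[\sigma]\|$. Therefore
$$R'(\ell',z',z_0')=\widehat R(\sigma,z')+\widehat L(\tau'-\sigma)\ge\widehat R(\sigma,z[\sigma]),$$
and so $S'\ge\widehat R(\sigma,z[\sigma])$.

In all cases, averaging over $\sigma$ gives
$$\mathbb E_\sigma\min\{S',N^2r\}\ge\min\Big\{\frac{N^2r}3,\ \frac1{9N}\cdot\frac{\kappa N^2r}{16},\ \frac13\cdot\frac{\kappa Nr}8\Big\}=\frac{\kappa Nr}{144}.$$
Multiply by the probability $\kappa/16$ from Lemma 2. The remaining requirement $N^4r\le5\widehat L\ell'$ follows from $N^3r\le L\ell$. □

**Theorem 2.** *For each integer $m\ge1$, there are $c_m>0$ and $T_m$ with the following property. For every $K\ge3m+2$, every $T\ge T_m$ and every algorithm, there is a piecewise linear concave function $f$ with catch-up, marginal values in $[1/4,3/4]$ and Bernoulli responses, such that*
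$$\mathbb E\,R(x_T)\ge c_mT^{2m/(3m+3)}.$$

*Proof.* Start from Proposition 5 and apply Lemma 3 $m$ times. Use the smallest permitted horizon in all but the last application. We obtain a landscape with $d=3m+1$ and Lipschitz constant $L=A_mN^m\gamma$. It is $(\ell,N^m/\gamma,\kappa_m)$-hard for every $\ell\ge A_m'N^{m+3}/\gamma^2$. Here $A_m\ge1$, $A_m'$ and $\kappa_m$ depend only on $m$.

Choose $\gamma=1/(10A_mN^m)$, so that $L=1/10$. The condition on the horizon becomes $\ell\ge A_m''N^{3m+3}$. Take $\ell=T$ and $N=\lfloor(T/A_m'')^{1/(3m+3)}\rfloor$, and define
$$f(X)=\tfrac12|X|-F(|X|,X_1,\dots,X_d),\qquad\mu=\partial f.$$
This function is concave, with marginal values in $[1/4,3/4]$.

Catch-up from the origin shows that the minimum defining $G(t)$ is attained at some $x\ge0$ with $|x|\le t$. Since $K>d$, the remainder can be given to individual $K$. Hence $f^*(t)=t/2-G(t)$, the two notions of regret agree, and $f$ has catch-up.

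Every algorithm is an agent with clock $|X|$ and $w\equiv\frac12\mathbf 1$. Its score is at most $2R(x_T)$. Its expected regret over the random instance is thus at least $\kappa_mN^m/(2\gamma)\ge\kappa_mN^{2m}$. Some fixed instance has at least this expected regret. □

## 5 Discussion: The Number of Individuals

Let $\mathcal R(K,T)$ be the minimax expected regret over the instances of Section 2, and let $\alpha_K=\limsup_{T\to\infty}\log\mathcal R(K,T)/\log T$. Take $\delta=1/T$ in Theorem 1 and $m=\lfloor(K-2)/3\rfloor$ in Theorem 2. For $K\ge5$,
$$\frac23-\frac2{K-1}\le\alpha_K\le\frac23.$$
Thus no bound of the form $C(K)T^\alpha$ with $\alpha<2/3$ holds for all $K$, however quickly $C(K)$ grows.

We do not determine $\alpha_K$ for a fixed $K$. The hard instances have kinks and complementarities, so the lower bound makes no claim about smooth or submodular welfare. Nor do we claim that they retain catch-up after every linear perturbation of the kind in Proposition 2. The upper bound uses divisibility of the resource, while the lower bound also covers learners that allocate whole units.

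## 6 Conclusion

We studied irrevocable allocation under noisy bandit feedback, for concave welfare with bounded marginal values. If greedy steps never increase the shortfall, a single exponential weights rule achieves regret $\widetilde O(KT^{2/3})$. On this class the optimal exponent tends to $2/3$ as the population grows. Exact optimality of greedy allocation therefore does not imply the $\sqrt T$ learning rate of proportional fairness.

## References

Agrawal, S. and Devanur, N. R. (2014). Bandits with concave rewards and convex knapsacks. In *ACM Conference on Economics and Computation*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

Berthet, Q. and Perchet, V. (2017). Fast rates for bandit optimization with upper-confidence Frank-Wolfe. In *Advances in Neural Information Processing Systems*.

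Besbes, O., Gur, Y., and Zeevi, A. (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. In *Advances in Neural Information Processing Systems*.

Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., and Sellke, M. (2020). Chasing nested convex bodies nearly optimally. In *Symposium on Discrete Algorithms*.

Dekel, O., Ding, J., Koren, T., and Peres, Y. (2014). Bandits with switching costs: $T^{2/3}$ regret. In *Symposium on Theory of Computing*.

Genalti, G., Mussi, M., Gatti, N., Restelli, M., Castiglioni, M., and Metelli, A. M. (2026). Bridging rested and restless bandits with graph-triggering: Rising and rotting. *Journal of Machine Learning Research*, 27.

Heidari, H., Kearns, M., and Roth, A. (2016). Tight policy regret bounds for improving and decaying bandits. In *International Joint Conference on Artificial Intelligence*.

Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning*, 32(2):151–178.

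Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265.

Kelly, F. P., Maulloo, A. K., and Tan, D. K. H. (1998). Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49(3):237–252.

Levine, N., Crammer, K., and Mannor, S. (2017). Rotting bandits. In *Advances in Neural Information Processing Systems*.

Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *Advances in Neural Information Processing Systems*.

Oki, T. and Sakaue, S. (2024). No-regret $M^\natural$-concave function maximization: Stochastic bandit algorithms and hardness of adversarial full-information setting. arXiv:2405.12439.

Seznec, J., Locatelli, A., Carpentier, A., Lazaric, A., and Valko, M. (2019). Rotting bandits are no harder than stochastic ones. In *International Conference on Artificial Intelligence and Statistics*.

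Seznec, J., Ménard, P., Lazaric, A., and Valko, M. (2020). A single algorithm for both restless and rested rotting bandits. In *International Conference on Artificial Intelligence and Statistics*.

Wang, T. and Rudin, C. Bandit learning for proportionally fair allocations, simply solved. Manuscript.
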